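# Bicriteria Distributed Coverage with Arbitrary Messages: Rounds, Bits and Output Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Epasto, Mirrokni and Zadimoghaddam showed that, for constant $r$, an $r$-round distributed algorithm can match the best $k$ items of a monotone submodular function up to a factor $1-\epsilon$ by outputting $O(k/\epsilon^{1/r})$ items. We study how far this can be improved for maximum coverage, when $n$ explicit sets are placed randomly on machines that may send arbitrary bits.

Fix $r$, let $k>r$, and let $n$ be polynomially large in the other parameters. Suppose each set is stored on $O(1)$ machines, and the number of machines exceeds a suitable constant. We prove that for $\beta,\sigma\ge1$, outputting $\beta k$ sets and sending about $\sigma$ bits per input set forces error

$$\epsilon=\Omega\left(1\big/\max\{\sigma\beta^{r},\ \sigma^{\lceil r/2\rceil}\beta^{\lfloor r/2\rfloor+1}\}\right).$$

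An algorithm that shares a small random sample among the machines matches this bound up to logarithmic factors in communication, provided $\sigma\le2^\beta$ and the universe is small compared with $n$. For $o(n)$ bits we also find the leading constant. With many machines, a shared sample of vanishing rate and a universe of size at most $n^{1/4}$, the optimal expected output size is $(1+o(1))\,k/(e\,\epsilon^{1/r})$ as $k\to\infty$ and $\epsilon\to0$.

## 1 INTRODUCTION

In maximum coverage we are given $n$ named subsets of a universe of $u$ elements. The value $f(S)$ of a collection $S$ is the size of its union, and OPT is a best collection of $k$ sets. A *bicriteria* algorithm may output more than $k$ sets. It has *error* $\epsilon$ if $\mathbb E[f(S)]\ge(1-\epsilon)f(\mathrm{OPT})$. On a single machine, the greedy algorithm achieves error $\epsilon$ with $\lceil k\ln(1/\epsilon)\rceil$ sets.

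Epasto, Mirrokni and Zadimoghaddam [12] considered randomly distributed input and a constant number $r$ of rounds. Their algorithm HybridAlg outputs $O(k/\epsilon^{1/r})$ items for any monotone submodular function. They also gave a coverage instance on which one round requires $\Omega(k/\epsilon)$ items.

That hardness argument counts the sets a machine forwards. A machine holding explicit sets has other options, such as sending a short sketch of every set. We ask how much smaller the output can be made by such messages, and by more rounds.

**The model.** There are $m$ machines. Each set is stored, independently, on $D$ distinct machines chosen uniformly at random. We call $D$ the *multiplicity*. Each set may also be put, independently with probability $\lambda\le1/2$, in a *shared sample* seen by all parties. The placement of names and all random bits are public, and local computation is unrestricted.

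In each round the machines simultaneously write arbitrary prefix-free messages on a blackboard. After $r$ rounds, a central machine outputs a list $S$ of names. The *communication* is the expected total number of bits written, and the *output size* is $\mathbb E|S|$.

The algorithms of [12] redistribute the data in each round, sending each item to $C$ random machines. For $m\ge rC$ this is simulated by $D=rC$ and $\lambda=0$. Throughout, $r$ is a constant, and hidden constants may depend on it.

| Result | Rounds | Communication | Output size | Error |
|---|---|---|---|---|
| HybridAlg [12] | $r$ | selected sets | $O(k/\epsilon^{1/r})$ | $\epsilon$ |
| Hardness [12] | $1$ | selected sets | $\Omega(k/\epsilon)$ | $\epsilon$ |
| SketchGreedy* | $r$ | $\tilde O(\sigma n)$ bits | $O(\beta k)$ | $1/\Phi$ |
| Hardness* | $r$ | $c^D\sigma n/\ln(2\beta\sigma)$ bits | $\beta k$ | $\Omega(1/\Phi)$ |
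| FractionalGreedy* | $r$ | $o(n)$ bits | $(1+o(1))k/(e\epsilon^{1/r})$ | $\epsilon$ |
| Hardness* | $r$ | $o(n)$ bits | $\ge(1-o(1))k/(e\epsilon^{1/r})$ | $\epsilon$ |

**Table 1:** Rows marked * are Theorems 2.2, 3.2, 2.4 and 3.3, in that order, and hold under the conditions stated there. The constant $c>0$ depends only on $r$.

**Our Contributions.** For $\beta,\sigma\ge1$, define

$$\Phi=\Phi_r(\beta,\sigma)=\max\{\sigma\beta^r,\ \sigma^{\lceil r/2\rceil}\beta^{\lfloor r/2\rfloor+1}\}.$$

Our main result is that output size $\beta k$ and communication $c^D\sigma n/\ln(2\beta\sigma)$ force error $\Omega(1/\Phi)$. It holds when $k>r$, $m\ge(r+1)^2D^2$ and $n/\ln n\ge c^{-D}k\Phi^3$.

We give a matching algorithm with $D=1$ and a shared sample. It needs $\sigma\le2^\beta$, and it uses $\tilde O(\sigma n)$ bits when $n\ge\beta k(u+\log n)^2$. Here $\tilde O$ hides factors polylogarithmic in $n$ and $\Phi$. The hard instances meet the condition on $u$ once $n\ge\mathrm{poly}(k\Phi)$. In this range, for constant $D$ and small $\epsilon$, we obtain the following.

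- Output size $\Omega(k/\epsilon^{1/r})$ is necessary until the communication is nearly linear in $n$.
- In one round, the optimal product of communication and output size is $\tilde\Theta(nk/\epsilon)$, for output sizes from order $k\log(1/\epsilon)$ up to a small multiple of $k/\epsilon$.
- The centralized output size $O(k\log(1/\epsilon))$ costs $\tilde\Theta(n/\epsilon^{1/\lceil r/2\rceil})$ bits. For this goal, going from $2j-1$ to $2j$ rounds saves only logarithmic factors.

Our second result concerns $o(n)$ bits, with $n,m\to\infty$, $\lambda\to0$ and $u\le n^{1/4}$. The optimal output size is then asymptotic to $k/(e\epsilon^{1/r})$ for large $k$ and small $\epsilon$. The constant $1/e$ is the same for every $r$. The lower bound allows any multiplicity independent of $n$, including the $\epsilon$-dependent multiplicity of HybridAlg.

### 1.1 Related Work

Random partitions for submodular maximization were analyzed in [5, 18]. Known communication barriers for coverage on randomly arranged input include those of McGregor and Vu [17] for beating $1-1/e$ and of Assadi [1] for reaching $1-\epsilon$. Both concern solutions with $k$ sets, and both persist for many rounds. Assadi and Khanna [2] prove round lower bounds for adversarial partitions.

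The closest lower bounds come from streaming. Chakrabarti and Wirth [9] showed that $r$-pass semi-streaming partial cover has approximation ratio $\Theta(\min\{u^{1/(r+1)},\epsilon^{-1/r}\})$, so the exponent $1/r$ already appears there. Their input order is adversarial, and their reduction gives a space bound of about $n^{1/r}$. Our bounds hold under random placement and extend to linear and superlinear communication. For $r=1$, our instance resembles the one-pass set cover instance of Assadi, Khanna and Li [3], in which one player holds nearly the complement of one of another player's sets. Assadi and Sundaresan [4] recently studied the pass complexity of streaming set cover. We use none of these results and make no claim about streaming.

Our algorithms combine known tools. These are sample-and-prune [15], a shared sample [16], element sampling [6, 10, 14, 17], and the concavity of coverage under Poisson rounding [11]. Spending one pass on an element sample and another on retrieving the chosen sets is the scheme of [14].

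Our hardness proof uses a strong data processing inequality, as do lower bounds for distributed estimation [7]. It borrows a comparison with erasure channels [20], a Hellinger bound for binary-input channels [19], and the idea of halting a protocol that reveals too much [8]. We prove the forms we need.

## 2 ALGORITHM SKETCHGREEDY

Write $\Delta(X,S)=f(S\cup\{X\})-f(S)$. A *greedy step* adds the candidate with the largest marginal gain. Ties are broken in a fixed order, and the empty set is always a candidate.

SketchGreedy starts with $S=\emptyset$ and runs at most $r$ phases, each of which is a *plain phase* or a *sketch phase*. Each phase has its own independent sample of the sets, of rate $\mu$. The union of these samples is the shared sample. Set

$$K=\lceil2\beta k\rceil,\qquad h=\lceil8\ln(4\beta\sigma)\rceil,\qquad \Lambda=(h+1)k\ln(n+1)+\ln(8\beta\sigma).$$

**Algorithm 1: One phase of SketchGreedy**

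1. Everyone extends $S$ by $K$ greedy steps on the sample of this phase. Let $\tau$ be the last gain.
2. The machines write in full every set $X$ with $\Delta(X,S)>\tau$.
3. *In a plain phase,* everyone extends $S$ by $\lceil k\ln(2\beta)\rceil$ greedy steps on the written sets.
4. *In a sketch phase,* let $R$ contain each uncovered element independently with probability $\rho=\min\{1,8\sigma\Lambda/(k\tau)\}$, where $\rho=1$ if $\tau=0$. In the same round as line 2, the machines write $X\cap R$ for every other set $X$. Then $hk$ greedy steps for covering $R$ determine the names added to $S$.
5. After a sketch phase that is not the last phase, the machines use one more round to write the newly named sets in full.

### 2.1 Analysis

Define the *gap* of $S$ to be $\max\{0,f(\mathrm{OPT})-f(S)\}$.

**Lemma 2.1.** *Suppose a phase starts with gap $g$. A plain phase ends with gap at most $g/\beta$. A sketch phase ends with expected gap at most $g/(\beta\sigma)$. In both cases, line 2 writes at most $K/\mu$ sets in expectation.*

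We first derive the overall guarantee.

**Theorem 2.2.** *Let $\beta\ge1$, $1\le\sigma\le2^\beta$ and $n,u\ge2$. With multiplicity one and a shared sample of $O(\sqrt{\beta kn})$ sets in expectation, $r$ rounds suffice for error $1/\Phi_r(\beta,\sigma)$ and output size $O(\beta k)$. The communication, including the sample, is*

$$O\big(\sigma n\log(2\beta\sigma)\log n\log u+(u+\log n)\sqrt{\beta kn}\big).$$

*Proof.* If $n<4r^2K$, output all sets. Otherwise take $\mu=\sqrt{K/n}$, so that $\lambda\le r\mu\le1/2$.

There are two schedules with $r$ rounds. The first runs $r-1$ plain phases and then a sketch phase. The second runs $\lceil r/2\rceil$ sketch phases, preceded by one plain phase if $r$ is even. By Lemma 2.1, their errors are at most the reciprocals of the two terms of $\Phi$. We use the better schedule.

Each phase adds $O(\beta k)$ sets, since $\sigma\le2^\beta$. In expectation, $O(\sqrt{\beta kn})$ sets are sampled or written in full. Every other set has at most $\tau$ uncovered elements, so its sketch has at most $\rho\tau\le8\sigma\Lambda/k$ elements in expectation. Each element costs $O(\log u)$ bits. □

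To count the written sets we use the sampling lemma of Gärtner and Welzl [13], in the following form.

**Lemma 2.3.** *Let $\psi$ be a function of collections of sets. Suppose every collection $T$ has at most $d$ members whose individual removal changes $\psi(T)$. If $T$ is a sample of rate $\mu$, the expected number of sets $X$ with $\psi(T\cup\{X\})\ne\psi(T)$ is at most $d/\mu$.*

*Proof.* The event $E_X$ that $\psi(T\cup\{X\})\ne\psi(T\setminus\{X\})$ is independent of whether $X\in T$. Hence $\mu\sum_X\Pr[E_X]\le d$. □

*Proof of Lemma 2.1.* Adding a set written in line 2 to the sample would change the greedy sequence of line 1. Lemma 2.3 with $d=K$ gives the last claim.

Line 1 gains at least $K\tau$, so we may assume $k\tau\le g/(2\beta)$. Otherwise the gap is already zero.

Consider a plain phase. Adding the written sets of OPT to $S$ would give value at least $f(\mathrm{OPT})-k\tau$. Each greedy step closes at least a $1/k$ fraction of any shortfall from this value. The final gap is therefore at most $k\tau+g/(2\beta)\le g/\beta$.

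Now consider a sketch phase. For a fixed set $Z$ of uncovered elements, Markov's inequality applied to $e^{\pm|Z\cap R|}$ shows that

$$\rho|Z|/2-\Lambda\le|Z\cap R|\le2\rho|Z|+\Lambda \tag{1}$$

fails with probability at most $2e^{-\Lambda}$. Apply this to all $Z=\bigcup B\setminus\bigcup(S\cup A)$ with $|A|\le hk$ and $|B|\le k$, where $S$ is the solution after line 1. The total failure probability is at most $1/(4\beta\sigma)$.

Assume (1) holds for all these sets, and split the greedy steps into $h$ groups of $k$. If a group starts with gap $g'$, then OPT covers at least $\rho g'/2-\Lambda$ uncovered elements of $R$. The group covers at least half as many. By (1), its true gain is at least $g'/8-\Lambda/\rho$.

The final gap is thus at most $g/(4\beta\sigma)+8\Lambda/\rho$. If $\rho<1$, the second term equals $k\tau/\sigma\le g/(2\beta\sigma)$. If $\rho=1$, there is no sampling error and the term can be dropped. The failure event adds at most $g/(4\beta\sigma)$ to the expectation. □

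### 2.2 Improving the Constant by Fractional Selection

FractionalGreedy sends no sketches. It keeps a weight $w(x)$ for each element $x$, initially 1, which will be the probability that $x$ is left uncovered. A greedy step now chooses the candidate $X$ of largest weight $w(X)=\sum_{x\in X}w(x)$ and sets the weights of its elements to zero.

The parameters are a number of steps $K$ and a budget $z\ge2k$. The algorithm uses independent samples $T_1,\dots,T_r$ of rate $\mu$, and a pool of sets that is initially empty.

**Algorithm 2: Round $t$ of FractionalGreedy**

1. Run $K$ greedy steps on the pool together with $T_t$.
2. Choose $y_X\ge0$ for $X\in T_t$, with $\sum_Xy_X\le z$, to maximize $\sum_xw(x)(1-e^{-y(x)})$, where $y(x)=\sum_{X\ni x}y_X$. Multiply each $w(x)$ by $e^{-y(x)}$.
3. The machines write every set whose addition to $T_t$ would have changed the greedy sequence or the resulting weights. These sets and $T_t$ join the pool.

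The new weights in line 2 are unique, by strict concavity in the values $y(x)$ with $w(x)>0$. After round $r$, the central machine runs $K$ more greedy steps on the pool. It outputs all greedy choices. It also outputs each $X$ independently with probability $1-e^{-\bar y_X}$, where $\bar y_X$ is the sum of $y_X$ over all rounds. Given the samples, the expected value of the output is $\sum_x(1-w(x))$.

**Theorem 2.4.** *Fix $k$ and a sufficiently small $\epsilon$, and let $n\to\infty$ with $u\le n^{1/4}$. FractionalGreedy achieves error $\epsilon$ in $r$ rounds with multiplicity one, a shared sample of rate $o(1)$, and $o(n)$ bits. Its output size is at most*

$$\frac{k}{e\,(\epsilon-\epsilon^2)^{1/r}}+O(k\log(1/\epsilon)).$$

*Proof.* Let $\tau_t=z^{-1}\sum_Xy_Xw(X)$, using the weights at the end of round $t$. If $X$ is outside the pool at that time, then $y$ remains optimal when $X$ is allowed. Moving $y$ toward the solution that spends all of $z$ on $X$ cannot help, so $w(X)\le\tau_t$.

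Let $k_t$ count the sets of OPT that first enter the pool in round $t$, and let $k_{r+1}$ count those that never do. Let $W$ be the current weight of $\bigcup\mathrm{OPT}$. Let $G$ be the current sum of $1-w(x)$ over the other elements. Then $f(\mathrm{OPT})-\sum_x(1-w(x))=W-G$.

Consider the $t$-th run of greedy steps, for $2\le t\le r+1$. Let $G_t$ be the value of $G$ at its start. At a step with gain $\delta$, the $k_t$ sets just counted have weight at most $\tau_{t-1}$. Every other set of OPT has weight at most $\delta$, because it is either a candidate or a set that would not have changed the run. Hence $W\le k\delta+k_t\tau_{t-1}$.

The quantity $W-(G-G_t)-k_t\tau_{t-1}$ is therefore at most $k\delta$, and the step decreases it by exactly $\delta$. At the end of the run,

$$W-(G-G_t)\le k_t\tau_{t-1}+\zeta,\qquad\text{where }\zeta=e^{-K/k}f(\mathrm{OPT}). \tag{2}$$

In terms of the weights just before line 2, we have $z\tau_t=\sum_xw(x)y(x)e^{-y(x)}$. Use $ye^{-y}\le1/e$ inside $\bigcup\mathrm{OPT}$ and $ye^{-y}\le1-e^{-y}$ outside it. This bounds $z\tau_t$ by $W/e$ plus the increase of $G$ in line 2. Together with (2),

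$$z\tau_1\le f(\mathrm{OPT})/e+G_{r+1},\qquad z\tau_t\le k_t\tau_{t-1}/e+\zeta+G_{r+1}\quad(2\le t\le r).$$

Since $z\ge2k$, unrolling gives

$$k_{r+1}\tau_r\le\frac{k_2\cdots k_{r+1}}{(ez)^r}f(\mathrm{OPT})+\zeta+G_{r+1}.$$

The product is at most $(k/r)^r$. Applying (2) with $t=r+1$, the term $G_{r+1}$ cancels, and the error is at most $(k/(erz))^r+2e^{-K/k}$.

Take $z=k/(er(\epsilon-\epsilon^2)^{1/r})$ and $K=\lceil k\ln(2/\epsilon^2)\rceil$. The error is at most $\epsilon$, and the output size is at most $rz+(r+1)K$.

By Carathéodory's theorem, line 2 has an optimal solution supported on at most $u+1$ sets. So Lemma 2.3 applies to line 3 with $d=K+u+1$. With $\mu=\sqrt{d/n}$, the communication is $O((u+\log n)\sqrt{dn})=o(n)$. □

## 3 HARDNESS RESULTS

The hard instances contain a chain of planted sets. Each one covers most of what its predecessors leave uncovered, but looks random until they are known. A sketch can reveal the name of a planted set one round early. It does not reveal which few elements that set misses, and those are needed to continue along the chain.

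### 3.1 The Instances and the Lower Bounds

The parameters are integers $q,u_0\ge1$, a density $p\le1/(4q)$, and numbers

$$1=v_0>v_1>\dots>v_r>v_{r+1}=0,\qquad v_h\le pq\,v_{h-1}.$$

Each of $u_0$ elements independently receives a *level* in $\{0,\dots,r\}$, with $\Pr[\text{level}\ge h]=v_h$. It also receives an independent uniform *tag* in $\{1,\dots,q\}$. Let $\ell$ denote all levels and tags. Let $\ell^t$ be obtained from $\ell$ by replacing the level and tag of each element of level at least $t$ by the symbol $*$.

A *decoy* contains each element independently with probability $p$. There are also $\nu=rq+1$ *planted sets*, which are independent given $\ell$. The planted set of rank 0 consists of the elements of level 0. For each $1\le h\le r$ and each tag $i$, there is a planted set of rank $h$ that contains each element independently with probability

$$\begin{cases}p&\text{if its level is at most }h-2,\\ p_h&\text{if its level is }h-1,\\ 1&\text{if its level is }h\text{ and its tag is }i,\\ 0&\text{otherwise.}\end{cases}$$

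Here $p_h$ is defined by $p_h(v_{h-1}-v_h)+(v_h-v_{h+1})/q=pv_{h-1}$. The constraints on the parameters give $0\le p_h\le1$. The planted sets cover all elements, and they have two further properties.

- **(P1)** A planted set of rank $h\ge1$ is distributed as a decoy and is independent of $\ell^{h-1}$.
- **(P2)** The law of a planted set of rank $h$, given $\ell$, depends only on $\ell^{h+1}$.

An instance consists of $N$ independent copies on disjoint universes. Each copy has $n_0=\lfloor n/N\rfloor$ names. Its planted sets receive uniformly random distinct names, and the other names receive independent decoys. Leftover names receive empty sets.

Let $S_i$ be the part of the output in copy $i$. Let $\mathrm{Sep}_i$ be the event that no planted set of copy $i$ is in the shared sample and no two of them share a machine. This event depends only on names and placement, and

$$\Pr[\mathrm{Sep}_i]\ge(1-\lambda)^\nu\big(1-\nu^2D^2/(2m)\big). \tag{3}$$

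For $F\ge1$, call the parameters *$F$-steep* if $q=1$ and

$$v_h\le pv_{h-1}/2\ \ (1\le h\le r),\qquad v_{t+1}\le v_{t-1}/F\ \ (1\le t<r),\qquad v_r\le v_{r-1}/F.$$

In the lemmas below, one may always take $\theta=1$. For $F$-steep parameters, one may instead take $\theta=3\ln(erF)/(pF)$.

**Lemma 3.1.** *Suppose $m\ge\nu^2D^2$ and $n_0\ge2\nu$. Put $\gamma=(4\nu)^{-D}$ and $s=\gamma n_0/4$. For every $r$-round algorithm with communication $B$ on this distribution, there are $I_1,\dots,I_N\ge0$ with sum at most $B$ such that the following holds. For all $i$, $L_1\ge1$ and $0<\eta<1$,*

$$\Pr\big[|S_i|\le L_1\text{ and }S_i\text{ contains a planted set of rank }r\ \big|\ \mathrm{Sep}_i\big]\le\eta+O\!\left(\frac{L_1}{s}+\sqrt{\frac{\theta(\gamma^{-\nu}I_i+u_0+\ln n)}{\eta s}}\right).$$

*The hidden constant depends only on $r$ and $q$.*

Both lower bounds follow from this lemma, which we prove in Section 3.2.

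**Theorem 3.2.** *For every $r$ there is $c>0$ with the following property. Let $k>r$, $\beta,\sigma\ge1$ and $\Phi=\Phi_r(\beta,\sigma)$. Suppose $m\ge(r+1)^2D^2$ and $n/\ln n\ge c^{-D}k\Phi^3$. There is a distribution over instances with $n$ sets and $O(k\Phi^2\log n)$ elements on which every $r$-round algorithm with multiplicity $D$, output size at most $\beta k$, and communication at most $c^D\sigma n/\ln(2\beta\sigma)$ has error at least $c/\Phi$.*

*Proof.* Take $q=1$ and $N=\lfloor k/(r+1)\rfloor\ge k/(2r+2)$. Then $f(\mathrm{OPT})=Nu_0$. By (3), $\Pr[\mathrm{Sep}_i]\ge\omega$, where $\omega=2^{-r-2}$. Set

$$L_1=80(r+1)\beta/\omega,\qquad p=1/(4L_1),\qquad b=2/p,\qquad F=b\sigma.$$

For $1\le t<r$, let $v_t=v_{t-1}/b$ if $t$ is odd, and $v_t=v_{t-1}/\max\{b,\sigma\}$ if $t$ is even. Let $v_r=v_{r-1}/F$. These parameters are $F$-steep. Since $b=\Theta(\beta)$,

$$1/v_r=\Phi_r(b,\sigma)=O(\Phi),\qquad\theta=O(\ln(2\beta\sigma)/\sigma).$$

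Finally, let $u_0=\lceil6\ln(20n)/(pv_r)\rceil=O(\beta\Phi\log n)$.

At least half of the copies satisfy both $\mathbb E|S_i|\le4\beta k/N$ and $I_i\le4B/N$. Fix such a copy and condition on $\mathrm{Sep}_i$. We exclude three events.

- The event $|S_i|>L_1$ has probability at most $1/10$, by Markov's inequality.
- Let $V$ be the set of level-$r$ elements. The event that $|V|<u_0v_r/2$, or that some decoy contains more than $2p|V|$ elements of $V$, has probability at most $e^{-u_0v_r/8}+ne^{-pu_0v_r/6}\le1/10$, by Chernoff bounds.
- The event in Lemma 3.1 has probability at most $3/10$. To see this, take $\eta=1/10$ and use $s\ge\gamma n/(8N)$. The bound on $B$ gives $\theta\gamma^{-\nu}I_i/s=O(c^D\gamma^{-\nu-1})$. The bound on $n$ shows that $L_1/s$ and $\theta(u_0+\ln n)/s$ are $O(c^D/\gamma)$. A small enough $c$ makes all three as small as required, for every $D\ge1$.

With probability at least $1/2$, none of these events occurs. Planted sets of rank below $r$ miss $V$, so $S_i$ then covers at most $2pL_1|V|=|V|/2$ elements of $V$. At least $u_0v_r/4$ elements of the copy remain uncovered.

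Removing the conditioning and summing over these copies, the error is at least $\omega v_r/16=\Omega(1/\Phi)$. □

**Theorem 3.3.** *Fix $k>r$, $D\ge1$ and $L\ge4k$, and put $q=\lfloor(k-1)/r\rfloor$. Let $n,m\to\infty$ and $\lambda\to0$. On instances with $\lceil\ln^2n\rceil$ elements, every $r$-round algorithm with multiplicity $D$, communication $o(n)$ and output size at most $L$ has worst-case error at least*

$$(rq/L)^r(1-r/L)^L-o(1).$$

*Proof.* Take $N=1$, $u_0=\lceil\ln^2n\rceil$, $p=r/L$ and $v_h=(pq)^h$. Since $\nu\le k$, OPT covers the universe. By (3), $\Pr[\mathrm{Sep}_1]\to1$.

Fix $\eta\in(0,1)$ and let $L_1=L/\eta$. Apply Markov's inequality to $|S|$, and Lemma 3.1 with $\theta=1$ and $s=\Omega(n)$. Except with probability $2\eta+o(1)$, the output has at most $L_1$ sets and contains no planted set of rank $r$.

For any fixed $j\le L_1$ decoys, the number of level-$r$ elements they miss is binomial with parameters $u_0$ and $v_r(1-p)^j$. It falls $\eta u_0$ below its mean with probability at most $e^{-2\eta^2u_0}$. A union bound over the at most $(n+1)^{L_1}$ choices gives failure probability $o(1)$.

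The error is therefore at least $v_r\mathbb E[(1-p)^{|S|}]-3\eta-o(1)$. By Jensen's inequality, the expectation is at least $(1-p)^L$. Let $\eta\to0$. □

Since $rq\ge\max\{k-r,k/2\}$, a small error $\epsilon$ forces $L/k$ to be large. It then forces $L\ge(1-o(1))(k-r)/(e\epsilon^{1/r})$ as $\epsilon\to0$. This matches Theorem 2.4 as $k\to\infty$.

### 3.2 Hiding the Last Planted Sets

We reduce Lemma 3.1 to a *chain game* on one copy. The game has one player for each planted set. Player $a$ holds a block $Y_a$ of at least $s$ sets. Its planted set is at an independent uniform position $J_a$, and the other positions hold decoys.

The players use private randomness and speak simultaneously for $r$ rounds. The transcript $\Pi$ determines an output list of positions. Write $Y=(Y_a)_a$ and $J=(J_a)_a$. Message alphabets are finite, and information is measured in nats.

**Lemma 3.4.** *If $I(Y;\Pi)\le I_0$, the probability that the output has at most $L_1$ positions and includes a planted set of rank $r$ is at most*

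$$\eta+qL_1/s+O\big(\sqrt{\theta(I_0+1)/(\eta s)}\big)$$

*for every $0<\eta<1$. The hidden constant depends only on $r$ and $q$.*

*Proof of Lemma 3.1.* Split the machines uniformly at random into $\nu$ groups of fixed, nearly equal sizes, one for each player. Call a name *private to $a$* if it is outside the shared sample and all its machines are in group $a$. Given the groups, this happens independently for each name, with probability at least $\frac12(2\nu)^{-D}\ge\gamma$. Let $Y^i$ be the contents of the private sets of copy $i$.

Let $\mathcal W$ consist of the groups, the placement, the algorithm's random bits, all levels and tags, the names of all planted sets, and the contents of all non-private sets. Given $\mathcal W$, the $Y^i$ are independent. So the numbers $I_i=I(Y^i;\Pi\mid\mathcal W)$ have sum at most $H(\Pi\mid\mathcal W)\le B$.

Fix $i$. Let $\mathcal A$ be the event that every planted set of copy $i$ is private to its own player. Then $\mathcal A\subseteq\mathrm{Sep}_i$ and $\Pr[\mathcal A]\ge\gamma^\nu$. By symmetry of the random groups, $\mathcal A$ has the same conditional probability for every execution in $\mathrm{Sep}_i$. Hence executions have the same law given $\mathcal A$ as given $\mathrm{Sep}_i$, and we may condition on $\mathcal A$ instead.

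Let $\mathcal R$ be $\mathcal W$ without the levels, tags and planted names of copy $i$. Given $\mathcal A$ and $\mathcal R$, the private sets of that copy form an input of the chain game. By a Chernoff bound, all blocks have size at least $s$ except with probability $\nu e^{-s/4}=O(1/s)$.

Each player can simulate its group of machines, by drawing its private sets in the other copies with private randomness. The output is determined by $\mathcal R$ and $\Pi$. The data omitted from $\mathcal R$ have entropy $O(u_0+\ln n)$, and $\mathcal W$ determines $\mathcal A$. Therefore

$$I(Y^i;\Pi\mid\mathcal R,\mathcal A)\le O(u_0+\ln n)+I(Y^i;\Pi\mid\mathcal W,\mathcal A)\le O(u_0+\ln n)+\gamma^{-\nu}I_i.$$

Apply Lemma 3.4 for each value of $\mathcal R$ with large enough blocks, and average using concavity of the square root. □

The next inequality says that a message about a random set reveals much less about rare features of its elements.

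**Lemma 3.5.** *Let $(X_i,Z_i)$ be finitely many i.i.d. pairs, with $X_i$ Bernoulli of mean $p\in(0,1)$. Let $Z_i'$ be a fixed function of $Z_i$. Suppose the laws of $Z_i$ given $X_i=0$ and given $X_i=1$ have total variation distance at most $1/2$. If $M$ is independent of $Z$ given $X$, and all variables take finitely many values, then*

$$I(Z;M\mid Z')\le\frac{2H(Z_1\mid Z_1')}{p(1-p)}\,I(X;M).$$

*Proof.* We first treat one coordinate. Let $A$ be independent of $Z_i$ given $X_i$, with conditional laws $P_0$ and $P_1$. Put $d=\|\sqrt{P_1}-\sqrt{P_0}\|_2^2$ and $P_x=xP_1+(1-x)P_0$. Since $\mathrm{KL}(P\|Q)\ge\|\sqrt P-\sqrt Q\|_2^2$,

$$I(X_i;A)\ge p\|\sqrt{P_1}-\sqrt{P_p}\|_2^2+(1-p)\|\sqrt{P_0}-\sqrt{P_p}\|_2^2\ge p(1-p)d.$$

By Cauchy–Schwarz, $(\sqrt{P_1}+\sqrt{P_0})^2\le P_x/(x(1-x))$ pointwise. Hence

$$-\frac{\partial^2}{\partial x^2}H(P_x)=\sum\frac{(P_1-P_0)^2}{P_x}\le\frac{d}{x(1-x)}.$$

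So $d\,H_2(x)-H(P_x)$ is concave, where $H_2$ is binary entropy. Apply Jensen's inequality to $x=\Pr[X_i=1\mid Z_i]$, conditionally on $Z_i'$. This gives $I(Z_i;A\mid Z_i')\le d\,I(Z_i;X_i\mid Z_i')$, and thus

$$I(Z_i;A\mid Z_i')\le\frac{H(Z_1\mid Z_1')}{p(1-p)}\,I(X_i;A). \tag{4}$$

Now let $A_i=(M,Z_{<i},Z'_{>i})$. By the chain rule and independence, $I(Z;M\mid Z')=\sum_iI(Z_i;A_i\mid Z_i')$. Inequality (4) applies to each term. It remains to show that $\sum_iI(X_i;A_i)\le2I(X;M)$.

The two conditional laws of $Z_i$ share mass at least $1/2$. So $Z$ can be generated coordinatewise from $(E,X_E)$, where $E$ is an independent uniformly random set of coordinates. By data processing,

$$I(X_i;A_i)\le I(X_i;M\mid E\setminus\{i\},X_{E\setminus\{i\}}).$$

For each fixed $E$, independence of the $X_i$ gives $\sum_{i\notin E}I(X_i;M\mid X_E)\le I(X;M)$. Average over $E$, using $\Pr[i\notin E]=1/2$. □

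The idea behind Lemma 3.4 is that, after round $t$, the transcript depends on $\ell$ essentially only through $\ell^t$. We make this precise by discarding a small fraction of the executions after each round.

*Proof of Lemma 3.4.* There are $T=r\nu$ messages.

**Bounding information for every input distribution.** For each message, let $P$ be its law given the earlier rounds and its sender's block. Let $Q$ be its law given only the earlier rounds, defined arbitrarily on histories of probability zero. The expectation of $\ln(P/Q)$ is at most $I_0$, and its negative part has expectation at most 1.

Modify the protocol as follows. A player sends $\bot$ in place of any message with $\ln(P/Q)>\Gamma$, where $\Gamma=T(I_0+1)/\eta$. The protocol then halts after that round with empty output. By Markov's inequality, this happens with probability at most $\eta$.

On every input, the law of each modified message is at most $2e^\Gamma$ times the equal mixture of $Q$ and the point mass at $\bot$. So the law of the transcript is at most $(2e^\Gamma)^T$ times one fixed distribution. Under *every* input distribution, the modified protocol therefore satisfies

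$$I(Y;\Pi)\le I^*:=T(\Gamma+1)=O((I_0+1)/\eta). \tag{5}$$

We analyze this protocol from now on.

**Discarding executions.** For a partial transcript $\pi$, consider the probability that player $a$ sends its messages in $\pi$ when shown the other messages of $\pi$. Let $\varphi_a(\pi)$ be this probability given $(\ell,J)$, and let $\varphi_a^j(\pi)$ be this probability given $(\ell^j,J)$. The blocks are independent given $(\ell,J)$, so $\pi$ has conditional probability $\prod_a\varphi_a(\pi)$.

Put $j(t)=t$ for $t<r$, and $j(r)=r-1$. After round $t$, run an independent test for each player $a$ of rank at least $t$. The test passes with probability $\min\{1,\varphi_a^{j(t)}(\pi)/\varphi_a(\pi)\}$. Discard the execution if any test fails.

For $0\le t<r$ and each $t$-round transcript $\pi$,

$$\Pr[\pi\text{ occurs and is not discarded}\mid\ell,J]\le\prod_a\varphi_a^t(\pi). \tag{6}$$

For players of rank at least $t$, the factor $\varphi_a^t$ comes from the tests of round $t$. For the other players, $\varphi_a=\varphi_a^t$ by (P2).

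In the same way, the executions that survive round $r$ are dominated by the product in which rank-$r$ players have factor $\varphi_a^{r-1}$ and the others have factor $\varphi_a$. By (P1), this is the law obtained by replacing the rank-$r$ sets with decoys. Under that law their positions are independent of the transcript, so the event in the lemma has probability at most $qL_1/s$. It remains to bound the probability of discarding.

**The cost of one test.** Fix a round $t$ and a player $a$ of rank $h\ge t$, and write $j=j(t)$. Let $\pi$ consist of the first $t-1$ rounds and the round-$t$ message of $a$. By (6), the probability of surviving round $t-1$ and failing this test is at most

$$\mathbb E_{\ell,J}\sum_\pi\Big(\prod_{a'\ne a}\varphi_{a'}^{t-1}(\pi)\Big)\big(\varphi_a(\pi)-\varphi_a^j(\pi)\big)_+. \tag{7}$$

Consider an auxiliary experiment. Block $Y_a$ has its true law given $(\ell,J)$. Every other block is drawn independently from its law given only $\mathcal K=(\ell^{t-1},J)$. All information quantities below refer to this experiment.

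Since $j\ge t-1$, expression (7) is the expected total variation distance between the laws of $\pi$ given $(\ell,J)$ and given $(\ell^j,J)$. By Pinsker's inequality, it is at most $\sqrt{I(\ell;\pi\mid\ell^j,J)}$.

Let $X$ be the planted set of $a$. We claim that

$$I(\ell;\pi\mid\ell^j,J)\le\theta\,I(X;\pi\mid\mathcal K)\le\theta I^*/s. \tag{8}$$

For the second inequality, let $\mathcal K'$ be $\mathcal K$ without $J_a$. By (P1), given $\mathcal K$ the block $Y_a$ consists of independent decoys. Thus $J_a$ is independent of $(\mathcal K',Y_a,\pi)$. So $I(X;\pi\mid\mathcal K)$ is the average, over positions, of the information about the set in that position given $\mathcal K'$. By independence, this average is at most $I(Y_a;\pi\mid\mathcal K')/s$. By (5), it is at most $I^*/s$.

For the first inequality, note that $\pi$ is independent of $\ell$ given $(X,\mathcal K)$. Data processing proves the case $\theta=1$.

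Now suppose the parameters are $F$-steep, and fix $\mathcal K$. Apply Lemma 3.5 to the elements of level at least $t-1$. Here $X_i$ indicates membership in $X$, $Z_i$ is the level, $Z_i'=\min\{Z_i,j\}$, and $M=\pi$. The remaining coordinates of $X$ are independent of these variables.

We check the total variation condition. Each level below $h-1$ has the same probability given $X_i=0$ as given $X_i=1$. Conditional on $Z_i\ge h-1$, the probability that $Z_i\ne h-1$ is

$$\frac{v_h-v_{h+1}}{pv_{h-1}}\le\frac12\ \text{ if }X_i=1,\qquad\frac{v_{h+1}}{(1-p)v_{h-1}}\le\frac12\ \text{ if }X_i=0.$$

So the two laws share mass at least $1/2$.

Finally, steepness gives $x:=\Pr[Z_i>j]=v_{j+1}/v_{t-1}\le1/F$. Hence

$$H(Z_i\mid Z_i')\le H_2(x)+x\ln r\le\ln(erF)/F.$$

Since $p\le1/4$, Lemma 3.5 gives the first inequality of (8) with $\theta=3\ln(erF)/(pF)$.

There are at most $T$ tests, so the probability of discarding is at most $T\sqrt{\theta I^*/s}$. Adding $\eta$ and $qL_1/s$ completes the proof. □

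## 4 CONCLUSIONS

For a constant number of rounds and constant multiplicity, the output size $k/\epsilon^{1/r}$ of [12] remains optimal against arbitrary messages until nearly one bit is sent per input set. Beyond that point, and in the parameter range stated above, $\Phi_r$ gives the possible improvement up to logarithmic factors in communication.

Three limitations remain. The communication bound of Theorem 3.2 decays exponentially with the multiplicity, and we do not know whether heavy replication actually helps. The lower bounds assume that the placement does not depend on the contents of the sets. Our matching algorithms use a shared sample, and we have not shown that it can be removed.
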